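# Fusions of Description Logics with Mixed Role Expressions, Queries, and Nominals

Claude

*Autonomous unpublished manuscript*

## Abstract

Baader, Lutz, Sturm, and Wolter proved that decidability of ABox consistency relative to a TBox transfers from two local abstract description systems to their fusion. In a fusion, no role expression may use roles of both components, and locality rules out nominals and role negation.

We strengthen this theorem in three respects. First, decidability still transfers if concepts may contain regular expressions that mix the roles of the components, provided that each component is decidable with regular expressions over its own roles. Second, decidability of entailment transfers as well, both for unions of conjunctive queries and for unions of conjunctive two-way regular path queries. Third, locality is replaced by a weaker condition, replicability. It admits negation of roles that are not used in the regular expressions or queries, and a strong form of it admits shared nominals. We also show that, with nominals, locality of the underlying systems does not suffice.

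## 1. Introduction

The fusion of two description logics (DLs) offers the constructors of both, and applies them to disjoint sets of roles. Its attraction is that reasoning can be delegated to procedures for the components. Baader, Lutz, Sturm, and Wolter (2002) made this precise for *abstract description systems* (ADSs). By their Theorem 17, if two ADSs are *local*, that is, closed under disjoint unions, and both have a decidable ABox consistency problem relative to TBoxes, then so has their fusion.

This theorem keeps the components far apart. Suppose that the first component can count along the role $r$, and that the second can intersect the roles $s_1$ and $s_2$. Even if both have transitive closure, the concept

$$\exists\,(r \sqcup (s_1\sqcap s_2))^{+}.A$$

does not belong to their fusion. Nor does the theorem say whether a knowledge base entails the query

$$\exists y,z.\; r(y,z)\wedge s_1(z,y).$$

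The usual technique, in which the components agree on a set of types and their models are then matched type by type, fails for both examples. For the concept, each component may leave it to the other to reach $A$, so that $A$ is never reached. For the query, the matching may create a cycle that neither component can see.

We show that both obstacles can be overcome with the component procedures used as black boxes. Our transfer result (Theorem 9) concerns three *decision problems*, all relative to TBoxes:

(i) consistency of ABoxes;

(ii) entailment of unions of conjunctive queries; and

(iii) entailment of unions of conjunctive two-way regular path queries.

For each of them, decidability transfers to the fusion *extended by regular expressions that mix the roles of the components*. The *prerequisites* are that

(a) the same problem is decidable for each component extended by regular expressions over its own roles; and

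(b) the components are *replicable*, or *strongly replicable* if nominals are present.

One may choose which roles are admitted in regular expressions and in queries. Every local ADS is replicable for every such choice, and admitting no roles gives back the theorem of Baader et al. For local components that already have regular role expressions with tests, the hypothesis for (i) is theirs and the conclusion is stronger. Without nominals, (a) is also necessary. We do not treat satisfiability without TBoxes, the subject of their Theorem 29.

## 2. Description logics

The basic DL $\mathcal{ALC}$ has the Boolean connectives and the restrictions $\exists r.C$ and $\forall r.C$. The letter $\mathcal I$ adds inverse roles, and $\mathcal Q$ adds qualified number restrictions $(\geq n\, r.C)$. The DL $\mathcal{SQ}$ is $\mathcal{ALCQ}$ with transitive roles, which may occur in number restrictions. A *nominal* $\{a\}$ denotes the singleton of the individual $a$. We make the unique name assumption.

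In a *regular role expression*, roles and tests $C?$ are combined by union, composition, and iteration. Such expressions may occur in existential and value restrictions, but not in number restrictions. We represent them by finite automata.

DLs serve only as examples. The proofs use nothing but the notions of the next section.

## 3. Abstract description systems

We recall the framework of Baader et al. (2002), add regular expressions, nominals, and queries to it, and then introduce the replacement for locality.

### 3.1 Syntax and semantics

**Definition 1 (Abstract description system).** A language consists of infinitely many set variables and object variables, and of decidable sets of function symbols and binary relation symbols. *Terms* are built from set variables using $\neg,\wedge,\vee$ and the function symbols. *Assertions* have the form $t_1\sqsubseteq t_2$, $a:t$, or $R(a,b)$.

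An *abstract description model* (ADM) $\mathfrak W$ has a nonempty domain $W$, a function $f^{\mathfrak W}:(2^W)^n\to 2^W$ for each $n$-ary function symbol $f$, and a binary relation $R^{\mathfrak W}$ for each relation symbol $R$. An *ADS* $S$ is a language together with a class $\mathcal M$ of ADMs that is closed under isomorphic copies. It is *local* if $\mathcal M$ is closed under disjoint unions, in which the functions act separately on each summand.

An *interpretation* $\mathfrak I$ for $S$ consists of an ADM from $\mathcal M$, subsets of $W$ as values of the set variables, and pairwise distinct elements as values of the object variables under consideration. Terms and assertions are evaluated as expected.

Baader et al. assign values to all object variables at once. For local systems this yields the same satisfiable sets of assertions, since one can pass to infinitely many copies of a model.

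We equip every ADS with two parameters. The first is a decidable set $\mathcal P$ of relation symbols, the *path symbols*. The expressions $R$ and $R^-$ with $R\in\mathcal P$ are called *letters*, and $R^-$ denotes the converse of $R$. The second is a decidable set $\Lambda$ of letters, the *navigation letters*. Queries may use all letters, and terms may use navigation letters. Both sets may be empty.

**Definition 2 (Automata).** An *automaton* has finitely many states and transitions, each transition being labeled by a letter or by a test $t?$ for a term $t$. A *configuration* is a pair $(u,s)$ of an element and a state. There is a *step* from $(u,s)$ to $(v,s')$ if there is a transition $(s,\lambda,s')$ with $(u,v)\in\lambda^{\mathfrak I}$, or a transition $(s,t?,s')$ with $u=v\in t^{\mathfrak I}$. A *path* is a finite, possibly empty, sequence of consecutive steps.

**Definition 3 (Regular terms and nominals).** The system $S^{reg}$ has an additional formation rule. If $\mathbb B$ is an automaton whose letters are in $\Lambda$ and some of whose states are declared final, then $\langle\mathbb B,s\rangle$ is a term for every state $s$. It denotes the set of $u$ such that some path leads from $(u,s)$ to a final state. The tests of $\mathbb B$ may be any previously formed terms, and they count as subterms. The system $S^{reg,O}$ also has a term $\{a\}$, denoting a singleton, for every object variable $a$.

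If $\Lambda=\emptyset$, then $\langle\mathbb B,s\rangle$ is effectively equivalent to a Boolean combination of tests. In this case we identify $S^{reg}$ with $S$, and write $S^O$ for $S^{reg,O}$.

**Definition 4 (Queries and inferences).** A *path query* $q$ consists of an automaton $\mathbb A$ and finitely many *disjuncts*. Each disjunct is a finite set of atoms $E_{s,s'}(y,y')$, where $y,y'$ are query variables or object variables. The atom $E_{s,s'}(u,v)$ is true if a path of $\mathbb A$ leads from $(u,s)$ to $(v,s')$. An interpretation *matches* $q$ if some valuation of the query variables makes all atoms of some disjunct true. Otherwise it *avoids* $q$. We call $q$ a *UCQ* if $\mathbb A$ is acyclic.

A finite set $\Gamma$ of assertions *entails* $q$ if no model of $\Gamma$ avoids $q$. We consider three problems: *relativized satisfiability* (does $\Gamma$ have a model?), *UCQ entailment*, and *path query entailment*.

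Path queries are the unions of conjunctive two-way regular path queries with tests. A union of conjunctive queries in the usual sense, with atoms $R(y,y')$ and $t(y)$, is obtained by using a separate transition for each atom. Conversely, an atom over an acyclic automaton is a finite union of conjunctive queries with equalities. The equalities can be removed by substitution and the unique name assumption. Thus our UCQs are effectively equivalent to the usual ones. Relativized satisfiability is non-entailment of the query without disjuncts.

### 3.2 Replicas

Let $N\subseteq W$ be finite and $\kappa$ an infinite cardinal. Let $W'$ be the disjoint union of $N$ and $(W\setminus N)\times\kappa$. For $\xi<\kappa$, define $\iota_\xi:W\to W'$ by $\iota_\xi(w)=w$ for $w\in N$ and $\iota_\xi(w)=(w,\xi)$ otherwise. Let $\pi:W'\to W$ be the projection. We call $\iota_\xi(W)$ *copy* $\xi$.

**Definition 5 (Replica).** An ADM $\mathfrak W'\in\mathcal M$ with domain $W'$ is a *$\kappa$-replica of $\mathfrak W$ over $N$* if:

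- (R1) $f^{\mathfrak W'}(\pi^{-1}X_1,\dots,\pi^{-1}X_n)=\pi^{-1}f^{\mathfrak W}(X_1,\dots,X_n)$ for all $f$ and all $X_j\subseteq W$;
- (R2) $(u,v)\in R^{\mathfrak W}$ implies $(\iota_0u,\iota_0v)\in R^{\mathfrak W'}$, for all relation symbols $R$;
- (R3) for $R\in\mathcal P$, every pair in $R^{\mathfrak W'}$ has the form $(\iota_\xi u,\iota_\xi v)$ with $(u,v)\in R^{\mathfrak W}$;
- (R4) for $\lambda\in\Lambda$, if $(u,v)\in\lambda^{\mathfrak W}$ and $u\notin N$, then $(\iota_\xi u,\iota_\xi v)\in\lambda^{\mathfrak W'}$ for all $\xi$.

An ADS is *replicable* if every $\mathfrak W\in\mathcal M$ has a $\kappa$-replica over $\emptyset$ for every infinite $\kappa$. It is *strongly replicable* if the same holds over every finite $N\subseteq W$.

An interpretation $\mathfrak I$ on $\mathfrak W$ induces an interpretation $\mathfrak I'$ on a replica, by $x^{\mathfrak I'}=\pi^{-1}x^{\mathfrak I}$ and $a^{\mathfrak I'}=\iota_0(a^{\mathfrak I})$.

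**Lemma 6.** *Consider terms, assertions, and queries whose nominals denote elements of $N$. Then $t^{\mathfrak I'}=\pi^{-1}t^{\mathfrak I}$ for all terms $t$. Assertions true in $\mathfrak I$ are true in $\mathfrak I'$, and queries avoided by $\mathfrak I$ are avoided by $\mathfrak I'$.*

**Proof.** We use induction on $t$. Variables, nominals, and Boolean connectives are immediate, and function symbols are covered by (R1). For $\langle\mathbb B,s\rangle$, paths project along $\pi$ by (R3). Conversely, a step from $\pi(u')$ lifts to a step from $u'$, by (R4) if $u'\notin N$ and by (R2) otherwise.

The statement on assertions follows, using (R2) for $R(a,b)$. A match in $\mathfrak I'$ projects to a match in $\mathfrak I$ by (R3). ❑

### 3.3 Correspondence to description logics

A DL is viewed as an ADS by treating its non-Boolean concept constructors as function symbols and its roles as relation symbols.

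**Proposition 7.**

1. *Every local ADS is replicable, for every choice of $\mathcal P$ and $\Lambda$.*
2. *$\mathcal{ALCI}$ is strongly replicable, with all role names in $\mathcal P$ and all letters in $\Lambda$.*
3. *$\mathcal{ALCQ}$ is strongly replicable, with $\mathcal P$ and $\Lambda$ both consisting of the role names.*
4. *$\mathcal{ALC}$ with inverse, intersection, union, and negation of roles is strongly replicable for $\mathcal P=\emptyset$.*

*Adding existential and value restrictions on the universal role preserves (strong) replicability.*

**Proof.** For 1, take the disjoint union of $\kappa$ copies.

For 2, interpret a role name $r$ by all pairs $(\iota_\xi u,\iota_\xi v)$ with $(u,v)\in r^{\mathfrak W}$. Edges then project and lift along $\pi$ in both directions, which gives (R1).

For 3, take only those of these pairs for which $u\notin N$ or $\xi=0$. Then $\pi$ maps the $r$-successors of any $u'$ bijectively onto those of $\pi(u')$, which gives (R1).

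For 4, interpret each role name by its full preimage under $\pi$. The role constructors commute with taking preimages, and (R1) follows because $\pi$ is surjective.

The remaining conditions can be read off from the definitions. Surjectivity of $\pi$ also gives (R1) for the universal role. ❑

## 4. Fusions of abstract description systems

**Definition 8.** Let $S_1,S_2$ be ADSs with the same variables and with disjoint function and relation symbols. Their *fusion* $S_1\otimes S_2$ has the symbols of both. Its ADMs are those whose reduct to the symbols of $S_i$ belongs to $\mathcal M_i$, for $i=1,2$. Its parameters are $\mathcal P=\mathcal P_1\cup\mathcal P_2$ and $\Lambda=\Lambda_1\cup\Lambda_2$.

We say that the symbols and letters of $S_i$ have *side* $i$. In $(S_1\otimes S_2)^{reg}$, a single automaton may use letters of both sides. This is not possible in the fusion of $S_1^{reg}$ and $S_2^{reg}$.

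### 4.1 The transfer result

**Theorem 9.** *Let $\Pi$ be relativized satisfiability, UCQ entailment, or path query entailment.*

1. *Let $S_1,S_2$ be replicable. If $\Pi$ is decidable for $S_1^{reg}$ and $S_2^{reg}$, then it is decidable for $(S_1\otimes S_2)^{reg}$. The converse holds if $\mathcal M_1$ and $\mathcal M_2$ are nonempty.*
2. *Let $S_1,S_2$ be strongly replicable. If $\Pi$ is decidable for $S_1^{reg,O}$ and $S_2^{reg,O}$, then it is decidable for $(S_1\otimes S_2)^{reg,O}$.*

For local systems and $\mathcal P=\emptyset$, the satisfiability case of part 1 is Theorem 17 of Baader et al. (2002).

The proof consists of two reductions. The first splits a mixed query into queries that use one side each, and the second splits mixed regular terms. They are linked by the following class of models.

Throughout, $I$ is the set of object variables of the input. We assume $I\neq\emptyset$, adding an assertion $a:\top$ if necessary. We identify the members of $I$ with their values and call these elements *named*.

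**Definition 10 (Cactus).** An interpretation of the fusion is a *cactus* if, for $i=1,2$, the set $W\setminus I$ can be partitioned into *$i$-blocks* such that:

- (K1) for $R\in\mathcal P_i$, each pair in $R^{\mathfrak I}$ lies within $I$, or within $B\cup I$ for some $i$-block $B$;
- (K2) the multigraph whose vertices are the blocks, and in which every $w\in W\setminus I$ is an edge joining its 1-block to its 2-block, has no cycle. In particular, it has no parallel edges.

### 4.2 Splitting queries

A query is *$i$-pure* if all its letters have side $i$. Its tests may be arbitrary terms of the fusion.

**Theorem 11.** *From $\Gamma$ and $q$ one can compute a finite set $\Gamma^+\supseteq\Gamma$ and $i$-pure queries $Q_i$ $(i=1,2)$, without new object variables or nominals, such that:*

1. *if $\Gamma$ has a model avoiding $q$, then $\Gamma^+$ has a model avoiding $Q_1$ and $Q_2$;*
2. *every cactus that is a model of $\Gamma^+$ and avoids $Q_1,Q_2$ also avoids $q$.*

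*If $q$ is a UCQ, or has no disjuncts, then the same holds for $Q_1$ and $Q_2$.*

The idea is to introduce a set variable for each possible fragment of a match. The query $Q_i$ forbids that fragments fit together along side $i$ without the resulting fragment being recorded. In a cactus, every match can be assembled in this way, one block at a time. The proof is in Appendix A.1.

### 4.3 Splitting regular terms

Fix a finite set $\Gamma$ of assertions and $i$-pure queries $Q_i$. Let $I_0\subseteq I$ consist of the object variables that occur in nominals. Let $\mathbb B$, with state set $Z$, be the disjoint union of the automata that occur in regular terms of the input. Write $e_s$ for the regular term that belongs to $s\in Z$. A step of $\mathbb B$ along a letter has the side of that letter, and a test step has side 1.

Let $\Theta$ consist of all subterms of the input and all $e_s$. For $t\in\Theta$, obtain $sur_i(t)$ by replacing each maximal subterm $t'$ that is regular, or that starts with a function symbol of the other side, by a new set variable $x_{t'}$. We apply $sur_i$ to assertions and queries termwise. A *type* is a set $\tau\subseteq\Theta$, and we put

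$$\tau^i:=\bigwedge_{t\in\tau}sur_i(t)\ \wedge\bigwedge_{t\in\Theta\setminus\tau}\neg sur_i(t).$$

Types do not guarantee that the paths promised by the terms $e_s$ exist. We therefore think of a model as a tree of regions of alternating sides. Each region hangs from a root element, and a *profile* records what becomes of a path that enters the region there. The path may accept, return to the root, or arrive at a named element.

**Definition 12 (Certificate).** An *outcome* is a member of $\{\mathsf{acc}\}\cup Z\cup(I\times Z)$. A *profile* $\sigma=(i,\tau_\sigma,\varphi_\sigma,A_\sigma)$ consists of a side $i$, a type, a partial map $\varphi_\sigma$ from $Z$ to outcomes, and a set $A_\sigma\subseteq\operatorname{dom}\varphi_\sigma$ of *active* states. A *region* of side $i$ is a profile of side $i$ or the symbol $\mathsf{top}$. A *child color* of side $i$ is a pair $(\rho,\sigma')$ of a region of side $i$ and a profile of the other side.

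A *certificate* $\mathcal C$ consists of

- a type $\tau_a$ for each $a\in I$, and a strict partial order $\prec$ on $I\times Z$;
- a set $D$ of profiles with a strict partial order $<$, and a set $G$ of child colors whose profiles are in $D$;
- a side $i(a,s)$ and an outcome $o(a,s)$ for each $a\in I$ and non-final $s$ with $e_s\in\tau_a$.

These data must satisfy:

- (C1) each $\sigma\in D$ is the last entry of a sequence $\sigma_1,\dots,\sigma_n$ with $(\mathsf{top},\sigma_1),(\sigma_1,\sigma_2),\dots,(\sigma_{n-1},\sigma_n)\in G$;
- (C2) if $(\sigma,\sigma')\in G$, $\sigma\neq\mathsf{top}$, and $A_\sigma\neq\emptyset$, then $\sigma'<\sigma$;
- (C3) $o(a,s)$ is $\mathsf{acc}$, or a pair $(b,s')\prec(a,s)$ with $e_{s'}\in\tau_b$.

There are finitely many certificates, and they can be listed effectively. The *colors* of side $i$ under $\mathcal C$ are

- the names $a\in I$, of type $\tau_a$;
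- a *root color* $(\sigma,\circ)$, of type $\tau_\sigma$, for each $\sigma\in D$ of side $i$;
- the child colors $(\rho,\sigma')\in G$ of side $i$, of type $\tau_{\sigma'}$.

Each color $\gamma$ is represented by a new set variable $x_\gamma$. Elements with a color $(\rho,\sigma')$ are called *children of $\rho$*.

**Definition 13 (Runs).** Consider an interpretation for $S_i$ in which every element has one color, and in which tests $t?$ are read as $sur_i(t)?$. Let $\rho$ be a region of side $i$. A *$\rho$-run* is a sequence $c_0,\dots,c_n$ of configurations of $\mathbb B$, with $n\ge0$, in which $c_1,\dots,c_{n-1}$ lie on children of $\rho$. Each move is either a step of side $i$ or a *call*. A call leads from $(v,s)$ to $(v,s')$, where $v$ has color $(\rho,\sigma')$ and $\varphi_{\sigma'}(s)=s'$.

If $c_n=(v,s)$, then the run can be given the outcome

- $\mathsf{acc}$, if $s$ is final;
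- $(a,s)$, if $v$ has color $a$;
- $s$, if $v$ has color $(\rho,\circ)$;
- $\varphi_{\sigma'}(s)$, if $v$ has color $(\rho,\sigma')$ and this value is defined and not in $Z$.

The last case also counts as a call at $(v,s)$. The run is *active* if each call at a configuration $(v,s)$, with $v$ of color $(\rho,\sigma')$, satisfies $s\in A_{\sigma'}$.

The existence of an (active) $\rho$-run with an outcome from a given set is expressed by a regular term of $S_i$. Its automaton uses the transitions of $\mathbb B$ of side $i$, a test $x_\gamma?$ for each permitted call, and a closing test for each permitted outcome. Before every move but the first, it tests for being a child of $\rho$.

Consequently, we can compute a finite set $\Gamma_i(\mathcal C)$ of assertions that expresses the following conditions. It belongs to $S_i^{reg,O}$, and to $S_i^{reg}$ if $I_0=\emptyset$.

- (A1) The $sur_i$-images of the assertions $t_1\sqsubseteq t_2$ and $a:t$ in $\Gamma$ hold, as do the assertions $R(a,b)\in\Gamma$ of side $i$.
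- (A2) The colors of side $i$ partition the domain, and $x_\gamma\sqsubseteq\tau^i$ for the type $\tau$ of $\gamma$. Each $a\in I$ has color $a$. Each other color contains the value of its own new object variable.
- (A3) $\top\sqsubseteq x_{e_s}$ for final $s$. If a step of side $i$ leads from $(u,s)$ to $(v,s')$ and $v\in x_{e_{s'}}$, then $u\in x_{e_s}$.
- (A4) If $w$ has color $(\sigma,\circ)$ and $s\in\operatorname{dom}\varphi_\sigma$, then some $\sigma$-run from $(w,s)$ has outcome $\varphi_\sigma(s)$. If $s\in A_\sigma$ or $A_\sigma=\emptyset$, there is an active such run.
- (A5) If $w$ has color $(\rho,\sigma')$ and $e_s\in\tau_{\sigma'}$, then some $\rho$-run from $(w,s)$ has outcome $\mathsf{acc}$, or $(a,s')$ with $e_{s'}\in\tau_a$, or (for $\rho\neq\mathsf{top}$) $s'$ with $e_{s'}\in\tau_\rho$.
- (A6) If $w$ has color $a$ and $i(a,s)=i$, then some $\mathsf{top}$-run from $(w,s)$ has outcome $o(a,s)$.

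Call $\mathcal C$ *realizable* if, for both $i$, the set $\Gamma_i(\mathcal C)$ has a model that avoids $sur_i(Q_i)$.

**Theorem 14.** *Let $S_1,S_2$ be replicable, and strongly replicable if $I_0\neq\emptyset$. The following are equivalent:*

1. *$\Gamma$ has a model that avoids $Q_1$ and $Q_2$.*
2. *Some certificate is realizable.*
3. *$\Gamma$ has a model that is a cactus and avoids $Q_1$ and $Q_2$.*

The proof is in Appendix A.2. Its main difficulty is that a component without nominals cannot say that a region has only one root. A run with outcome $s'$ may therefore return to the wrong element. We solve this by attaching to *every* root of a region a copy of the same position in the parent region.

**Proof of Theorem 9.** Given $\Gamma$ and $q$, compute $\Gamma^+,Q_1,Q_2$ by Theorem 11, and apply Theorem 14 to them. If $\Gamma$ has a model avoiding $q$, then some certificate is realizable. If some certificate is realizable, then $\Gamma^+$ has a cactus model avoiding $Q_1,Q_2$, and this is a model of $\Gamma$ avoiding $q$. It thus suffices to test the finitely many certificates. Each test consists of one instance of $\Pi$ for each component.

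For the converse in part 1, let $\mathfrak I$ be an interpretation for $S_1$, and let $\mathfrak W\in\mathcal M_2$. For large $\kappa$, their $\kappa$-replicas over $\emptyset$ both have cardinality $\kappa$, and so combine into an interpretation of the fusion. By Lemma 6, an instance for $S_1^{reg}$ therefore has the same answer in the fusion. The same argument applies to $S_2$. ❑

For satisfiability, the upper bounds of Baader et al. (2002, Corollary 21) carry over to the larger language.

**Corollary 15.** *In either part of Theorem 9, if relativized satisfiability for the extended components is in* ExpTime *(*PSpace*), then for the extended fusion it is in* 2ExpTime *(*ExpSpace*).*

**Proof.** Without a query, $\Gamma^+=\Gamma$, and $\Theta$ and $Z$ have polynomial size. There are exponentially many profiles and colors. Hence certificates and the sets $\Gamma_i(\mathcal C)$ have exponential size, and we can enumerate and test them within the stated bounds. ❑

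### 4.4 Relativized term satisfiability

In the *relativized term satisfiability problem*, $\Gamma$ consists of inclusions and one assertion $a:t$. Its transfer does not follow from Theorem 9, because the hypothesis is weaker.

**Corollary 16.** *Let $S_1,S_2$ be local. If relativized term satisfiability is decidable for $S_1^{reg}$ and $S_2^{reg}$, then it is decidable for $(S_1\otimes S_2)^{reg}$.*

**Proof.** Here $\Gamma_i(\mathcal C)$ has no assertions $R(a,b)$. All terms, including the regular ones, are evaluated separately on the summands of a disjoint union. Hence $\Gamma_i(\mathcal C)$ is satisfiable iff, for each object variable $b$, its inclusions together with its assertions about $b$ are satisfiable. This is the argument of Baader et al. (2002, Corollary 22). ❑

## 5. Fusions of description logics

We first apply the transfer result to specific DLs, and then show that replicability cannot simply be dropped.

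### 5.1 Decidability transfer for relativized satisfiability

Baader et al. (2002, Corollary 39) combine a DL that has functional roles with one that has role intersection. Their regular expressions have to stay within one component. This restriction can be removed.

Partition the role names into *counting* and *free* ones. An *intersection role* is built from free role names by inverse, intersection, union, composition, and iteration. Let $L$ be the DL with

- the Boolean connectives;
- qualified number restrictions on counting roles and their inverses;
- restrictions $\exists E.C$ and $\forall E.C$, where $E$ is a regular expression over counting roles, their inverses, intersection roles, and tests.

**Corollary 17.** *Satisfiability of $L$-concepts relative to TBoxes is decidable.*

**Proof.** Let $S_1$ have no function symbols, and let the intersection roles be its relation symbols, path symbols, and navigation letters. Then $S_1^{reg}$ translates into PDL with intersection and converse. Satisfiability in that logic is decidable (Göller, Lohrey, & Lutz, 2009), and TBoxes can be internalized in it using iteration.

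Let $S_2$ be $\mathcal{ALCQI}$ with all letters in $\Lambda$. Then $S_2^{reg}$ is contained in the DL $\mathcal{ZIQ}$, for which knowledge base satisfiability is decidable (Calvanese, Eiter, & Ortiz, 2014). Both systems are local, and so Corollary 16 applies. ❑

Theorem 9 also covers non-local DLs. The DL of Proposition 7(4), with nominals, lies in two-variable first-order logic with equality, which is decidable (Mortimer, 1975). It can therefore be fused with any strongly replicable $S$ for which $S^{reg,O}$ has a decidable relativized satisfiability problem, and that problem remains decidable.

### 5.2 Decidability transfer for queries

We use three known results. Path query entailment is decidable for $\mathcal{SQ}$ (Gutiérrez-Basulto, Ibáñez-García, & Jung, 2018) and for $\mathcal{ZIQ}$ (Calvanese et al., 2014). UCQ entailment is decidable for $\mathcal{ZOI}$ and $\mathcal{ZOQ}$, which contain $\mathcal{ALCI}^{reg,O}$ and $\mathcal{ALCQ}^{reg,O}$, respectively (Calvanese, Eiter, & Ortiz, 2009). Complex tests in queries can be replaced by concept names defined in the TBox. Theorem 9 and Proposition 7 now give the following.

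**Corollary 18.** *Let all role names be path symbols.*

1. *Path query entailment is decidable for $(\mathcal{SQ}\otimes\mathcal{ALCQI})^{reg}$, where the navigation letters are those of $\mathcal{ALCQI}$.*
2. *UCQ entailment is decidable for $(\mathcal{ALCI}\otimes\mathcal{ALCQ})^{reg,O}$, with navigation letters as in Proposition 7.*

### 5.3 Non-replicable systems

Baader et al. (2002, Section 5.4) had no counterexample to transfer in the presence of nominals. The next result gives one in which both components are decidable with nominals. It shows that part 2 of Theorem 9 fails if strong replicability is replaced by locality for even one component. Hiding a halting time in a cardinality bound is an idea of Bonacina, Ghilardi, Nicolini, Ranise, and Zucchelli (2006).

**Theorem 19.** *There are local ADSs $S_1,S_2$ with $\mathcal P=\emptyset$, of which $S_2$ is strongly replicable, such that relativized satisfiability is decidable for $S_1^O$ and $S_2^O$, but not for $(S_1\otimes S_2)^O$.*

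**Proof.** Let $S_1$ have nullary symbols $c_n,d_n$ for $n\in\mathbb N$. Its ADMs are those in which, for all $n$,

- $d_n=\emptyset$ implies $c_n=\emptyset$; and
- $|c_n|\le h\cdot|d_n|^2$, if the $n$-th Turing machine halts on empty input after exactly $h\ge1$ steps.

Both conditions are preserved by disjoint unions. They have a recursively enumerable first-order axiomatization, using auxiliary symbols for an injection of $c_n$ into $d_n\times d_n\times\{1,\dots,h\}$. Thus unsatisfiability in $S_1^O$ is semi-decidable.

Membership of a finite ADM with finitely many nonempty symbols is decidable. It therefore remains to show that a satisfiable $\Gamma$ has a model of this kind. In a model of $\Gamma$, make $c_n,d_n$ empty whenever neither occurs in $\Gamma$. The remaining symbols, the set variables of $\Gamma$, and its named singletons divide the domain into $r$ classes, for some finite $r$. Choose $m\ge r$ at least as large as every finite class, and shrink each infinite class to $m$ elements.

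This preserves $\Gamma$ and the first condition. Suppose that machine $n$ halts. If $d_n$ was finite, then so was $c_n$, and neither has changed. Otherwise $d_n$ retains at least $m$ elements, while the domain has at most $rm\le m^2$ elements. So the second condition holds too.

Let $S_2$ have one nullary symbol $g$, which must be empty or infinite. This system is local, and setting $g^{\mathfrak W'}=\pi^{-1}g^{\mathfrak W}$ yields replicas. A set $\Gamma$ is satisfiable in $S_2^O$ iff it holds in a structure with at most one unnamed element, in which $g$ is empty or contains that element. For one direction, restrict a model. For the other, duplicate the unnamed element infinitely often. This criterion is decidable.

In the fusion, $\{d_n\sqsubseteq\{a\},\ g\sqsubseteq c_n,\ b:g\}$ is satisfiable iff machine $n$ does not halt. ❑

Condition (R3) cannot be omitted either. Let $S$ have no function symbols and one path symbol $R$, always interpreted as inequality, and let $\Lambda=\emptyset$. Then $S$ meets all requirements of strong replicability except (R3). Its UCQ entailment problem is decidable, being a problem of monadic first-order logic with equality.

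In $S\otimes\mathcal{ALC}$, however, we obtain conjunctive queries with inequalities, a known source of undecidability (Calvanese, De Giacomo, & Lenzerini, 1998). Indeed, let a TBox require every element to have $h$- and $v$-successors and to carry a tile that matches the tiles of its successors. It has a model avoiding

$$h(y,y_1)\wedge v(y_1,y_2)\wedge v(y,y_3)\wedge h(y_3,y_4)\wedge R(y_2,y_4)$$

iff the tiles can tile $\mathbb N\times\mathbb N$, which is undecidable (Berger, 1966).

## 6. Conclusion

The work closest to ours is that of Baader et al. (2002), from which we take ADSs, surrogates, and the matching of types. Their results have since been extended in several directions. Baader, Ghilardi, and Tinelli (2006) remove normality from the transfer of decidability for modal logics. Ghilardi and Santocanale (2003) prove an algebraic transfer theorem in which nominals and a universal modality are shared, so the sharing of nominals is not new in itself. Kontchakov, Shkatov, and Wolter (2026) allow a shared S5 modality, under a homogeneity condition that plays a role similar to (R1). For first-order theories, Przybocki, Toledo, and Zohar (2026) determine which cardinality conditions permit disjoint combination. None of these results treats mixed regular expressions or mixed queries.

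Rogozin and Shapirovsky (2023) do put converse PDL on top of a fusion, for components that admit definable filtration. We assume decidability instead, and so also cover components without the finite model property, such as $\mathcal{ALCQI}$ with TBoxes. We know of no earlier transfer theorem for mixed regular expressions or query entailment that treats the components as black boxes.

Several ingredients of the proofs are familiar. Cactus models go back to Goranko and Passy (1992), and are also used by Kontchakov et al. (2026). Recording fragments of a query by concepts is standard for specific DLs (Calvanese et al., 1998; Glimm, Lutz, Horrocks, & Sattler, 2008). Gogacz, Ibáñez-García, and Murlak (2018) separate kinds of roles for query answering in specific DLs. Summaries of returning paths come from two-way automata and pushdown games (Vardi, 1998; Walukiewicz, 2001). Our active states adapt the breakpoint construction of Miyano and Hayashi (1984).

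Part 2 of Theorem 9 does not apply to $\mathcal{ALCQI}$, where a nominal can force further concepts to be singletons. We also leave open whether mixed regular expressions can be replaced by arbitrary fixpoints.

## Appendix A. Proofs

### A.1 Proof of Theorem 11

If $q$ has no disjuncts, let $\Gamma^+=\Gamma$ and let $Q_1,Q_2$ have no disjuncts. Otherwise, let $q$ have the automaton $\mathbb A$ with state set $Y$, the disjuncts $q_1,\dots,q_\ell$, and the set $V$ of query variables. Fix $a_0\in I$ and a new query variable $*$.

**The construction.** Let $P$ be the set of all sets of atoms $E_{s,s'}(y,y')$ with $y,y'\in V\cup I\cup\{*\}$. Introduce a new set variable $x_p$ for each $p\in P$, and put

$$\Gamma^+:=\Gamma\cup\{x_{q_j}\sqsubseteq\bot\mid 1\le j\le\ell\}.$$

The automaton $\mathbb A_i$ has the state set $Y$. It keeps the test transitions of $\mathbb A$ and the transitions along letters of side $i$. In addition, it has a transition $(s,x_p?,s')$ whenever $E_{s,s'}(*,*)\in p$ and a nonempty sequence of transitions of $\mathbb A$ leads from $s$ to $s'$. We write $E^i_{s,s'}$ for the atoms over $\mathbb A_i$. If $\mathbb A$ is acyclic, then so is $\mathbb A_i$.

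An *$i$-body* over a set $K\supseteq I$ is a set $\beta$ of atoms $E^i_{s,s'}(u,v)$ and $x_p(u)$ with $u,v\in K$. Its *unfolding* has as nodes the members of $K$ and the triples $(p,u,y)$ with $x_p(u)\in\beta$ and $y\in V$. Its atoms form the least set that

- contains $E_{s,s'}(u,v)$ for each $E^i_{s,s'}(u,v)\in\beta$;
- contains, for each $x_p(u)\in\beta$, the atoms of $p$ with $*$ replaced by $u$ and each $y\in V$ replaced by $(p,u,y)$;
- contains $E_{s,s}(z,z)$ for all nodes $z$, and contains $E_{s,s''}(z,z'')$ whenever it contains $E_{s,s'}(z,z')$ and $E_{s',s''}(z',z'')$.

For $u\in K$, write $\beta\vdash p(u)$ if some map from $V\cup I\cup\{*\}$ to the nodes fixes $I$, sends $*$ to $u$, and sends all atoms of $p$ into the unfolding. This relation is decidable.

Put $n:=|Y|^2(|V|+|I|+1)^2$ and $k:=2n+|V|+1$. The disjuncts of $Q_i$ are all sets $\beta\cup\{\neg x_p(u)\}$ such that $\beta$ is an $i$-body over $I$ and $k$ fixed query variables, and $\beta\vdash p(u)$. Unary atoms are represented by separate test transitions. Thus $Q_i$ is $i$-pure, and it is a UCQ if $q$ is.

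**Part 1.** In a model of $\Gamma$ avoiding $q$, interpret $x_p$ as the set of $w$ such that $p$ can be made true with $*\mapsto w$. Then every $x_{q_j}$ is empty. Every step of $\mathbb A_i$ can be replaced by a path of $\mathbb A$. Hence a valuation that makes $\beta$ true extends to one that makes its unfolding true. If $\beta\vdash p(u)$, it follows that the value of $u$ lies in $x_p$. So $Q_i$ is avoided.

**Part 2.** Let $\mathfrak I$ be a cactus model of $\Gamma^+$ avoiding $Q_1,Q_2$. The latter means:

(†) If $I\subseteq K\subseteq W$ and $|K\setminus I|\le k$, if $\beta$ is an $i$-body over $K$ whose atoms are true, and if $\beta\vdash p(u)$, then $u\in x_p^{\mathfrak I}$.

Suppose that a valuation $h$ makes $q_j$ true. Choose a witnessing path for each atom, and let $\Omega$ be the finite set of their steps. Let $H:=h(V)\setminus I$. Using a fixed injection, we regard $H$ as a subset of $V$ when forming members of $P$.

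Add an empty block $B_i^0$ on each side $i$. By (K1), we can give every step in $\Omega$ an *owner*: a block $B$ such that the elements of the step lie in $B\cup I$, and which has the side of the letter if the step is not a test.

Take a finite set of blocks that includes all owners, $B_1^0$, $B_2^0$, and a block containing $u$ for each $u\in H$. By (K2), these blocks span a forest. Choose a root in each of its trees, and form a single tree by making all other roots children of $B_1^0$. The *anchor* $w_B$ is $a_0$ if $B$ was one of the roots. Otherwise it is the element that $B$ shares with its parent. Since an unnamed element lies in only two blocks, we have:

(‡) An unnamed element that lies in two of the chosen blocks is the anchor of one of them, and the other is its parent.

Let $\Omega_B$ be the set of steps owned by blocks in the subtree of $B$. Let $H_B$ consist of the members of $H\setminus\{w_B\}$ that lie in these blocks. Let $p_B\in P$ consist of all atoms $E_{s,s'}(y,y')$ over $H_B\cup I\cup\{*\}$ that are witnessed by a path of steps from $\Omega_B$, where $*$ is read as $w_B$.

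**Claim.** $w_B\in x_{p_B}^{\mathfrak I}$ for every chosen block $B$.

We use induction from the leaves. Let $B$ have side $i$, and let $C$ range over its children. Put $g(u):=(p_C,w_C,u)$ if $u\in H_C$, and $g(u):=u$ for $u\in B\cup I$. By (‡), $g$ is well defined, and its domain includes $H_B\cup I\cup\{w_B\}$ and all $w_C$.

We construct a set $K$, and let $\beta$ consist of all true body atoms of side $i$ over $K$. The induction hypothesis and the definition of $p_C$ give:

(§) If $w_C\in K$ and an $\Omega_C$-path leads from $(u,s)$ to $(v,s')$, where $u,v\in H_C\cup I\cup\{w_C\}$, then $E_{s,s'}(g(u),g(v))$ belongs to the unfolding of $\beta$.

First put into $K$ the set $I$, the anchor $w_B$, the members of $H_B\cap B$, and all $w_C$ with $H_C\ne\emptyset$. This contributes at most $|V|+1$ unnamed elements.

Call a nonempty path *elementary* if none of its inner configurations lies on a named element. Consider $u,v\in H_B\cup I\cup\{w_B\}$ such that an elementary $\Omega_B$-path leads from $(u,s)$ to $(v,s')$. There are at most $n$ such quadruples $(u,s,v,s')$. For each, we fix a path and add at most two elements to $K$, so that $E_{s,s'}(g(u),g(v))$ belongs to the unfolding.

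Cut the path into maximal segments whose steps are all owned by $B$, or all belong to $\Omega_C$ for one child $C$. Consecutive segments meet in an unnamed element. By (‡), one of them is a $B$-segment, the other is a $C$-segment, and they meet in $w_C$. If $u$ or $v$ is an end of a $C$-segment, then it belongs to $H_C\cup I\cup\{w_C\}$.

If the whole path is a single $C$-segment, add $w_C$ to $K$ and use (§). Otherwise, set aside the first and the last segment insofar as they belong to children. The remainder leads from some $u'\in B\cup I$ to some $v'\in B\cup I$, and we add $u',v'$ to $K$.

Every $C$-segment within the remainder leads from $(w_C,s_1)$ to $(w_C,s_2)$, for some states $s_1,s_2$. So $E_{s_1,s_2}(*,*)\in p_C$. By the induction hypothesis, the segment can be replaced by one step of $\mathbb A_i$. Thus the remainder yields an atom of $\beta$ between $u'$ and $v'$.

If an initial $C$-segment was set aside, then $u'=w_C$, and (§) applies to that segment. If not, then $u'=u=g(u)$. The end of the path is symmetric. Composing these atoms gives $E_{s,s'}(g(u),g(v))$.

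Every path witnessing an atom of $p_B$ is empty, or is a concatenation of elementary paths that meet in named elements. Hence $g$ shows that $\beta\vdash p_B(w_B)$, with the variables that do not occur in $p_B$ mapped arbitrarily. Since $|K\setminus I|\le k$, the claim follows from (†).

For $B=B_1^0$, we have $H_B=H$ and $\Omega_B=\Omega$. The valuation $h$ therefore shows that $\{x_{p_B}(a_0)\}\vdash q_j(a_0)$. By the claim and (†), $a_0\in x_{q_j}^{\mathfrak I}$, which contradicts $\Gamma^+$. ❑

### A.2 Proof of Theorem 14

The implication from 3 to 1 is trivial.

#### From 1 to 2

Let $\mathfrak I$ be a model of $\Gamma$ avoiding $Q_1,Q_2$. Let $N$ be the set of values of $I_0$, and put $\tau(w):=\{t\in\Theta\mid w\in t^{\mathfrak I}\}$.

**Traces.** Call a configuration $c=(w,s)$ *live* if $w\in e_s^{\mathfrak I}$, and let $d(c)$ be the length of a shortest path from $c$ to a final state. For live $c$ with non-final state, fix the first step of such a path. Write $next(c)$ for its target and $side(c)$ for its side.

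Let $N\subseteq X\subseteq W$. Let $c_0$ be live and non-final, and suppose that $side(c_0)=i$ or that $c_0$ lies outside $X$. The *$i$-trace from $c_0$ with barrier $X$* is given by

$$c_{m+1}:=\begin{cases}next(c_m)&\text{if }side(c_m)=i,\\ out(c_m)&\text{otherwise.}\end{cases}$$

It ends at the first $c_n$, $n\geq1$, that has a final state or lies on $X$. Moves of the second kind are its *calls*. For live, non-final $(w,s)$ with $w\notin N$, we define $out(w,s)$ to be the last configuration of the $side(w,s)$-trace from $(w,s)$ with barrier $N\cup\{w\}$.

This is a recursion on $d$. The trace defining $out(w,s)$ begins with a step, so its calls occur at configurations with smaller $d$. Inductively, all configurations of a trace are live, and $d$ strictly decreases along it. Moreover, $out(w,s)$ has a final state, or lies on $N$, or lies on $w$.

For $w\notin N$, define $\varphi_{w,i}$ on the non-final $s$ such that $(w,s)$ is live and has side $i$. Let $out(w,s)=(v,s')$. Then $\varphi_{w,i}(s)$ is $\mathsf{acc}$ if $s'$ is final. Otherwise it is $(v,s')$ if $v\in N$, and $s'$ if $v=w$.

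**Profiles.** A triple $(w,i,A)$ with $w\notin N$ and $A\subseteq\operatorname{dom}\varphi_{w,i}$ *realizes* the profile $(i,\tau(w),\varphi_{w,i},A)$. Its *weight* is $\max\{d(w,s)\mid s\in A\}$, or $0$ if $A=\emptyset$. For each realized profile $\sigma$, fix a realization $(w_\sigma,i,A_\sigma)$ of least weight, and call this the weight of $\sigma$. Order these profiles by weight.

For each region of side $i$ that is $\mathsf{top}$ or a realized profile, we color $W$ as follows. Here $j$ is the other side.

- For $\mathsf{top}$, each $a\in I$ gets color $a$. Each $v\notin I$ gets the color $(\mathsf{top},(j,\tau(v),\varphi_{v,j},\emptyset))$.
- For $\sigma$, each $a\in N$ gets color $a$, and $w_\sigma$ gets color $(\sigma,\circ)$. Every other $v$ gets the color $(\sigma,(j,\tau(v),\varphi_{v,j},A_v))$.

In the second case, $A_v:=\operatorname{dom}\varphi_{v,j}$ if $A_\sigma=\emptyset$. Otherwise, $A_v$ consists of the $s'$ such that, for some $s\in A_\sigma$, the trace defining $out(w_\sigma,s)$ has a call at $(v,s')$.

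Let $D$ be the least set that contains the profiles used in the two colorings for $\mathsf{top}$ and, with each $\sigma$, those used in the coloring for $\sigma$. Let $G$ consist of the child colors in all these colorings. Then (C1) holds. If $A_\sigma\neq\emptyset$, then $(v,j,A_v)$ has smaller weight than $\sigma$, because $\sigma$ has positive weight and calls occur at smaller values of $d$. This gives (C2).

Put $\tau_a:=\tau(a)$, and order the live configurations on $I$ by $d$. For live, non-final $(a,s)$, put $i(a,s):=side(a,s)$, and let $(v,s')$ end the $i(a,s)$-trace from $(a,s)$ with barrier $I$. Put $o(a,s):=\mathsf{acc}$ if $s'$ is final, and $o(a,s):=(v,s')$ otherwise. Then (C3) holds, and we have a certificate $\mathcal C$.

**The component models.** Take the reduct of $\mathfrak I$ to $S_i$, and interpret each surrogate $x_t$ by $t^{\mathfrak I}$. Then $sur_i(t)$ has the value $t^{\mathfrak I}$ for all $t\in\Theta$. So the reduct satisfies (A1) and (A3), and avoids $sur_i(Q_i)$. By Lemma 6, the same holds for an $\aleph_0$-replica of it over $N$.

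Assign to every copy either $\mathsf{top}$ or a profile in $D$ of side $i$, so that copy $0$ gets $\mathsf{top}$ and each of these profiles is used. Color each copy by the coloring for its region. The colorings agree on $N$, and every color occurs. So (A2) can be satisfied.

Consider an $i$-trace with barrier $N\cup\{w_\sigma\}$, or with barrier $I$. Its inner configurations lie on children of $\sigma$, or of $\mathsf{top}$, respectively. By (R4), its steps lift to every copy with that region. If the trace starts on $N$, we use copy $0$ and (R2).

A call that does not end the trace returns to the same element in a non-final state. It is therefore a call in the sense of Definition 13. A call that ends the trace arrives at a final state or on $N$, and so provides an outcome of the last kind in that definition. Thus the trace gives a run. Its outcome is $\mathsf{acc}$ if the trace ends in a final state, and otherwise records the live configuration in which the trace ends.

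The traces defining $out(w_\sigma,s)$ now give (A4). They are active when required, by the choice of the sets $A_v$. The traces from live, non-final configurations on children give (A5), and for final states the run of length $0$ suffices. The traces defining $o(a,s)$ give (A6). Hence $\mathcal C$ is realizable.

#### From 2 to 3

Let $\mathfrak I_i$, with domain $W_i$, be a model of $\Gamma_i(\mathcal C)$ avoiding $sur_i(Q_i)$. Let $N_i$ be the set of values of $I_0$ in it. For $a\in I_0$, condition (A2) forces $\{a\}\in\tau_a$, so $a$ is the only element of color $a$.

Choose an infinite $\kappa\ge|W_1|,|W_2|$, and let $\mathfrak I_i'$ be a $\kappa$-replica of $\mathfrak I_i$ over $N_i$. The *blocks* of side $i$ are its copies with the named elements removed.

**Labels.** An *address* is a sequence $(i_1,w_1)\cdots(i_n,w_n)$, $n\ge1$, in which $w_m\in W_{i_m}$ has a child color $(\rho_m,\sigma_m)$, with $\rho_1=\mathsf{top}$ and $\rho_{m+1}=\sigma_m$. Its *profile* is $\sigma_n$, whose side is opposite to $i_n$. There are at most $\kappa$ addresses. By (C1) and (A2), every $\sigma\in D$ is the profile of an address.

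For each side $i$ and each $\xi<\kappa$, choose a map $ctx_\xi$ that sends every $\sigma\in D$ of side $i$ to an address with profile $\sigma$. Do this so that every address whose profile has side $i$ is used by $\kappa$ many $\xi$. Let $ctx_\xi(\mathsf{top})$ be the empty sequence. The element $\iota_\xi(w)$ of $\mathfrak I_i'$ receives the *label*

- $a$, if $w$ has color $a$;
- $ctx_\xi(\sigma)$, if $w$ has color $(\sigma,\circ)$;
- $ctx_\xi(\rho)\cdot(i,w)$, if $w$ has color $(\rho,\sigma')$.

A label determines a type, namely $\tau_a$ or the type of the profile of the address. By (A2) and Lemma 6, an element lies in $sur_i(t)$ iff $t$ belongs to the type of its label.

Let $\alpha\cdot(i,w)$ be an address, where $w$ is a child of $\rho$. On side $i$, it labels exactly the elements $\iota_\xi(w)$ with $ctx_\xi(\rho)=\alpha$. On the other side, it labels exactly the elements with root color $(\sigma,\circ)$ in the copies $\xi$ for which $ctx_\xi(\sigma)$ is this address, where $\sigma$ is its profile. In particular, each address occurs in $\kappa$ many blocks on each side. So does each label $a\in I\setminus I_0$. Unnamed elements have no other labels.

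**Gluing.** We construct a label-preserving bijection between the two domains. Pair each named element with its namesake. Enumerate the unnamed elements of both sides in order type at most $\kappa$.

When an unpaired element is reached, fewer than $\kappa$ blocks contain a paired element. Hence the other side has a block that contains no paired element, but contains an element with the required label. Pair these two elements. Each new pair is an edge to a previously isolated block, so no cycle arises.

Identify paired elements. Take the symbols of side $i$ from $\mathfrak I_i'$, and the variables from $\mathfrak I_1'$. The result is an interpretation $\mathfrak I$ of the fusion. It satisfies (K2) by construction, and (K1) by (R3).

**Paths.** A *virtual path* is a path of $\mathbb B$ in $\mathfrak I$ in which a test $t?$ succeeds iff $t$ belongs to the type of the label. We say that $(u,s)$ *achieves* the outcome $o$ *relative to* $\alpha$ if a virtual path leads from $(u,s)$

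- to a final state, when $o=\mathsf{acc}$;
- to some $(u',s')$ with $u'$ labeled $a$, when $o=(a,s')$;
- to some $(u',s')$ with $u'$ labeled $\alpha$, when $o=s'$.

Let $\alpha$ be an address with profile $\sigma$, and $s\in\operatorname{dom}\varphi_\sigma$. Call $(\alpha,s)$ *good* if, for every $u$ labeled $\alpha$, the configuration $(u,s)$ achieves $\varphi_\sigma(s)$ relative to $\alpha$.

**Claim 1.** Let a $\rho$-run in $\mathfrak I_i$ from $(w,s)$ have outcome $o$. Let $\xi<\kappa$, with $\xi=0$ if $w\in N_i$, and put $\alpha:=ctx_\xi(\rho)$. If $(\alpha\cdot(i,v),s')$ is good for every call $(v,s')$ of the run, then $(\iota_\xi w,s)$ achieves $o$ relative to $\alpha$.

We follow the run in $\mathfrak I$, with this invariant: when the run is at $v$, we are in the same state at some $\iota_\eta(v)$ with $ctx_\eta(\rho)=\alpha$. Steps lift within copy $\eta$ by (R4), or by (R2) for a first step from $N_i$. At a call, the current element is labeled $\alpha\cdot(i,v)$. Goodness leads to an element with the same label, in the required state. As noted above, that element is again some $\iota_{\eta'}(v)$ with $ctx_{\eta'}(\rho)=\alpha$.

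If the outcome is given by a last call, goodness of that call completes the path. Otherwise the run ends in a final state, on color $a$, or on color $(\rho,\circ)$. In the latter two cases, the current label is $a$ or $\alpha$, respectively. This proves Claim 1.

**Claim 2.** Every $(\alpha,s)$ is good, where $\alpha$ has profile $\sigma$ and $s\in\operatorname{dom}\varphi_\sigma$.

On the side of $\sigma$, an element labeled $\alpha$ has the form $\iota_\xi(w)$, with $w$ of color $(\sigma,\circ)$ and $ctx_\xi(\sigma)=\alpha$. By Claim 1, it suffices that the calls of the run provided by (A4) are good. We proceed in three rounds.

First let $s\in A_\sigma$. The run is active, and by (C2) its calls concern profiles below $\sigma$. So this case follows by induction on $<$.

Next let $A_\sigma=\emptyset$. The run is again active, so the first round applies to all its calls.

Finally, we prove the claim in full by induction on $<$. If $A_\sigma=\emptyset$, the second round applies. Otherwise all calls concern profiles below $\sigma$, by (C2). This proves Claim 2.

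**Claim 3.** The type of $u$ contains $e_s$ iff a virtual path leads from $(u,s)$ to a final state.

If there is such a path, apply (A3) backwards along it. This is legitimate because (A3) holds in both replicas, and the two sides agree on types.

Conversely, let the type of $u$ contain $e_s$. We may assume that $s$ is not final. Suppose first that $u$ is labeled $a$, and argue by induction on $\prec$. By (A6) on side $i(a,s)$ and Claims 1 and 2, $(u,s)$ achieves $o(a,s)$. By (C3), we have then reached a final state, or a configuration covered by the induction hypothesis.

Now suppose that $u$ is labeled by an address $\alpha\cdot(i,w)$, and argue by induction on its length. By (A5) on side $i$ and Claims 1 and 2, a virtual path leads to a final state, or to some $(u',s')$ such that the type of $u'$ contains $e_{s'}$. In the second case, $u'$ is labeled by a name or by the shorter address $\alpha$, and so the path can be completed. This proves Claim 3.

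**Truth of $\Gamma$.** We show by induction on $t\in\Theta$ that $t^{\mathfrak I}$ is the set of elements whose type contains $t$. Recall that this set equals $sur_i(t)^{\mathfrak I_i'}$ for both $i$.

Variables, nominals, and Boolean connectives are immediate. If $t=f(t_1,\dots,t_m)$ with $f$ of side $i$, then

$$t^{\mathfrak I}=f^{\mathfrak I_i'}\big(sur_i(t_1)^{\mathfrak I_i'},\dots,sur_i(t_m)^{\mathfrak I_i'}\big)=sur_i(t)^{\mathfrak I_i'}.$$

If $t=e_s$, the tests of its automaton are proper subterms of $t$. By the induction hypothesis, the virtual paths of this automaton are its actual paths, and Claim 3 applies.

By Lemma 6, $\mathfrak I_i'$ satisfies (A1) and avoids $sur_i(Q_i)$. Hence $\mathfrak I$ satisfies $\Gamma$. Since $Q_i$ uses only letters of side $i$, the cactus $\mathfrak I$ also avoids $Q_i$. ❑
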